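# Near-Optimal Distributed Equilibrium Learning without Monotonicity: Strongly Convex Players with Scalar Aggregates and Symmetric Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic games in which each player's cost is smooth and strongly convex in its own strategy and depends on the rivals through a scalar weighted sum. No monotonicity is assumed, either of the pseudogradient or of the best replies. Suppose that the weights are symmetric, as in the classical aggregative game, and that each player may query its noisy gradient at any point. We give a distributed algorithm over time-varying networks that reaches expected equilibrium gap $\varepsilon$ with $\tilde O(\varepsilon^{-2})$ gradient samples. Its expected variational regret over $K$ rounds is $\tilde O(\sqrt K)$, which is optimal up to logarithms. If gradients can be sampled only at the strategies played, a variant attains $\tilde O(K^{4/7})$. For unrestricted weight matrices, the worst-case exponent is $2/3$ under both protocols. The algorithm locates a saddle point of an indefinite potential by using persistent homology. Its sample and communication costs are polynomial in the number of players, but its local computation is exponential in that number.

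**Key Words:** Aggregative Games, Distributed Learning, Variational Regret, Non-Monotone Games, Persistent Homology

## 1 Introduction

In oligopolies, demand response and congestion control, an agent is affected by the others only through a total such as supply or load. Aggregative games and their weighted network versions model this situation [2, 3]. Costs are private and uncertain, so the players must learn a Nash equilibrium (NE) from noisy samples and from messages sent by their neighbors.

Most guarantees for this problem assume a monotone pseudogradient. Convergence is known under strict monotonicity [2], optimal stochastic rates under strong monotonicity [4], and convergence of regularized schemes under plain monotonicity [5]. Gradient methods for non-monotone games, such as those in [6], substitute other structural conditions.

Lei, Yi and Li [1] asked for more. They defined the *variational regret*, the sum of the equilibrium gaps of the profiles played, and stated an $O(\sqrt K)$ bound for general convex aggregative games. Such a bound would mean that an equilibrium can be learned as fast as a single unknown mean. Their proof exchanges a maximum with a sum, and their algorithm can have linear variational regret (Remark 1). The question is whether another algorithm achieves the bound.

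Several tools apply to games with a non-monotone pseudogradient. If the best replies are all increasing or all decreasing, integrating them gives a potential whose extrema are equilibria [7–9]. If the aggregate determines each player's contribution uniquely, equilibrium reduces to one scalar equation [10]. This reduction fails when a best reply has slope below $-1$, and it is unavailable on general networks. Calibrated learning [12] applies to general games, but it forecasts the whole profile and uses known best replies. Finally, one can tabulate replies on a grid of aggregates, in the spirit of [11]. With noise, this takes about $\varepsilon^{-2}$ samples at each of $\varepsilon^{-1}$ points and gives regret of order $K^{2/3}$.

We show that symmetric weights remove the cost of the grid. For scalar aggregates and smooth, strongly convex individual problems, the contributions are as follows.

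1) With symmetric weights and freely chosen queries, $\tilde O(\varepsilon^{-2})$ samples suffice and the variational regret is $\tilde O(\sqrt K)$. The best replies may be arbitrary Lipschitz functions. To our knowledge, this is the first bound that improves on the exponent of the grid method for this class.
2) With symmetric weights and gradients sampled only at played strategies, the variational regret is $\tilde O(K^{4/7})$.
3) For arbitrary weights, $\tilde O(K^{2/3})$ is attainable, and no smaller exponent holds for all weight matrices, even with centralized learning.

The main idea is that the *integral* of a best reply can be estimated uniformly at the parametric rate, although the reply itself cannot. The integrals form a potential of the kind used for Hammerstein equations [13], and equilibria correspond to its critical points. These may all be saddles, so trapping methods for minimization [14] do not apply. Our main step localizes a saddle point from approximate function values while losing only a constant factor over all scales.

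The supporting tools are borrowed. Lemma 3 collects elementary forms of persistence stability [15], the microlocal Morse lemma [16] and torsion estimates [17]. We also use shifted grids [18] and multilevel Monte Carlo [19, 20]. The lower bound combines a theorem of Chen and Teng [21] with the rarely informative oracle of [22].

Section 2 formulates the problem. Section 3 presents the algorithm and the results, Section 4 proves them, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\Pi_X$ is the projection onto $X$, and $u_+=\max\{u,0\}$. We write $[v]$ for $v$ clipped coordinatewise to $[-1,1]$. The notation $\tilde O$ hides problem constants and powers of logarithms. Homology is singular, with $\mathbb Z_2$ coefficients.

## 2 Problem Formulation

### 2.1 Problem Statement

Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^{m_i}$ and contributes a scalar $h_i(x_i)$. Its expected cost is $f_i(x_i,s_i(x))$, where

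$$s_i(x)=\sum_{j}a_{ij}h_j(x_j)$$

and $A=[a_{ij}]$ is a real matrix with zero diagonal. The game of [1] with scalar aggregate $\sigma=\sum_jh_j(x_j)$ is the case $A=\mathbf 1\mathbf 1^T-I$, after substituting $\sigma=h_i(x_i)+s_i$ in each cost. By rescaling $h_i$, $A$ and the second argument of $f_i$, we assume

$$|h_i|\le1,\qquad \sum_j|a_{ij}|\le 1 .$$

Let $F_i(x_i,v)=\nabla_{x_i}f_i(x_i,v)$. As in [1], the gap and the variational regret are

$$G(x)=\sum_{i=1}^N\max_{y\in X_i}\langle F_i(x_i,s_i(x)),x_i-y\rangle,\qquad \mathrm{VR}_K=\sum_{k=1}^KG(x_k).$$

For convex costs, $G$ vanishes exactly at the NE. Moreover, $\mathrm{VR}_K$ bounds each player's cost regret, even against a comparator that changes every round.

In round $k$, player $i$ plays $x_{i,k}$, makes at most one call to its gradient oracle, and sends at most one real number to its out-neighbors in a digraph $\mathcal G_k$. This digraph need not be related to $A$. We distinguish two protocols.

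- **Free queries.** The call is made at any $(y,v)\in X_i\times[-1,1]$. This is the oracle of [1, Assumption 4].
- **Played queries.** The call is made at $(x_{i,k},v)$, with $v$ chosen by the player. This is how [1, Algorithm 1] uses the oracle.

**Remark 1.** The proof of [1, Theorem 1] controls a fixed comparator, whereas the maximizer in $G(x_k)$ depends on $k$. Take two players on $[-1,1]$ with costs $x_1(\sigma-x_1)$ and $-x_2(\sigma-x_2)$, where $\sigma=x_1+x_2$. With exact gradients, exact averaging and Euclidean regularizers, the algorithm of [1] steps orthogonally to $x_k$ and projects onto the square. This preserves $\|x_k\|\ge1$. Since $G(x)=|x_1|+|x_2|$, the variational regret from such a start is at least $K$.

### 2.2 Assumptions

**Assumption 1.** *The union of any $B$ consecutive graphs $\mathcal G_k$ is strongly connected.*

**Assumption 2.** *For each $i$, the set $X_i$ is convex and compact with diameter at most $D$, and $h_i$ is $L$-Lipschitz. For $v,v'\in[-1,1]$, the function $f_i(\cdot,v)$ is $\mu$-strongly convex and*

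$$\|F_i(y,v)-F_i(y',v')\|\le L(\|y-y'\|+|v-v'|).$$

**Assumption 3.** *A call at $(y,v)$ returns $q_i(y,v;\xi)$, with a fresh independent $\xi$, such that $\mathbb E q_i=F_i(y,v)$ and $\mathbb E\|q_i\|^2\le\nu^2$.*

**Assumption 4.** *The matrix $A$ is symmetric.*

The players know $A$ and the constants above. The data $X_i$, $h_i$ and $q_i$ are private. Throughout, $C$ denotes a constant, which may change from line to line, bounded by a polynomial in $N,L,1/\mu,D,\nu$. It does not depend on $B$ or on the dimensions $m_i$.

**Example 1.** In a single-market Nash–Cournot game, $f_i(x_i,v)=c_i(x_i)-h_i(x_i)p(h_i(x_i)+v)$ before rescaling, and Assumption 4 is automatic. Any smooth price $p$ is allowed if each firm's own problem is smooth and strongly convex. More generally, the costs $\frac12(x_i-\beta_i(v))^2$ realize arbitrary Lipschitz best replies $\beta_i$ on any undirected network with signed weights.

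## 3 Algorithm Design and Main Results

### 3.1 A Potential and Its Lifetimes

For $v\in[-1,1]$, let $b_i(v)$ minimize $f_i(\cdot,v)$ over $X_i$, and put $\beta_i(v)=h_i(b_i(v))$. By strong convexity, $b_i$ is $L/\mu$-Lipschitz. Extend $\beta_i$ to $\mathbb R$ by

$$\beta_i(v)=\chi_0(v)\beta_i([v]),\qquad \chi_0(v)=\min\{1,(2-|v|)_+\}.\tag{1}$$

The extension has compact support, is bounded by $1$, and is $\Lambda$-Lipschitz with $\Lambda=\max\{1,L^2/\mu\}$. Write $\beta(s)=(\beta_i(s_i))_i$. Equilibria correspond to the zeros of

$$R(s)=\|s-A\beta(s)\|_\infty .$$

Fix $\varepsilon\in(0,1]$ and let $A$ be symmetric. By the pigeonhole principle, some $\varrho\in\{0,\varepsilon/N,\dots,\varepsilon\}$ makes every eigenvalue of $A+\varrho I$ at least $\varepsilon/(2N)$ in absolute value. Define

$$V(s)=\sum_{i=1}^N\int_0^{s_i}\beta_i(v)\,dv-\frac12s^T(A+\varrho I)^{-1}s .$$

Symmetry gives $s-A\beta(s)=\varrho\beta(s)-(A+\varrho I)\nabla V(s)$. Therefore

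$$\|\nabla V(s)\|\le\varepsilon\quad\Longrightarrow\quad R(s)\le3\varepsilon\ \text{ and }\ \|s\|_\infty\le4.\tag{2}$$

For a continuous $f$ and a bounded continuous $w\ge0$ on $\mathbb R^N$, consider the relative homology

$$\mathsf H_c(f,w)=H_*\big(\{f<c\},\{f+w<c\}\big).$$

Inclusion induces maps $\mathsf H_c\to\mathsf H_{c+a}$ for $a\ge0$. Define the *lifetime*

$$\tau(f,w)=\inf\{a\ge0:\ \mathsf H_c\to\mathsf H_{c+a}\text{ is zero for every }c\}.$$

Suppose that $\varphi$ and $\varphi+w$ are $\varepsilon$-Lipschitz and that $w$ vanishes outside a cube. We will show that $\tau(V+\varphi,w)>0$ then certifies a point of the closed cube with $\|\nabla V\|\le\varepsilon$. This certificate can be checked from a uniform approximation of $V$, without knowing $\nabla V$.

### 3.2 Distributed Learning Algorithm

The algorithm passes such a certificate to smaller and smaller cubes. Set

$$T=\lceil\log_2(16/\varepsilon)\rceil,\quad J=4NT,\quad r_t=\frac{16}{(J-N)^t},\quad \eta=\frac{\varepsilon}{2J\sqrt N\,T},\quad \zeta=\frac{\eta}{24NJT}.$$

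At level $t$ we use $J$ shifted grids. For $j=1,\dots,J$, let

$$\omega_{t,j}(s)=\prod_{i=1}^N\min\Big\{1,\ 2J\operatorname{dist}\Big(\frac{s_i}{r_t}-\frac jJ,\ \mathbb Z\Big)\Big\}.$$

The set $\{\omega_{t,j}>0\}$ is a disjoint union of open cubes of side $r_t$, which we call $(t,j)$-cubes.

To *broadcast* a number, every player who holds it relays it. By Assumption 1, it reaches everyone within $(N-1)B$ rounds. Broadcasts follow a fixed order.

---

**Algorithm 1** Distributed Learning via Saddle Localization

*Initialize:* $Q_0=(-8,8)^N$, $\varphi_0\equiv0$, $w_0\equiv\eta r_0$.

*For $t=1,\dots,T$:*

**Estimation.** Let $[c_i,c_i+r_{t-1}]$ be the $i$th side of $\overline{Q}_{t-1}$. Player $i$ uses Lemma 2 to build a piecewise linear table $\hat P_i$. With probability at least $1-\varepsilon/(NT)$, it satisfies

$$\Big|\hat P_i(u)-\int_{c_i}^u\beta_i\Big|\le\zeta r_{t-1}\quad\text{for all }u\text{ in that side}.\tag{3}$$

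**Communication.** The tables are broadcast and extended by constants to $\mathbb R$. Everyone forms

$$\hat V(s)=\sum_i\hat P_i(s_i)-\tfrac12s^T(A+\varrho I)^{-1}s.$$

**Localization.** Define

$$u_j=\min\Big\{w_{t-1},\ \eta r_t\sum_{l=1}^{j}\omega_{t,l}\Big\},\qquad j=0,\dots,J.$$

Each $(t,j)$-cube $Q$ gives a candidate

$$(\varphi,w)=\big(\varphi_{t-1}+u_{j-1},\ (u_j-u_{j-1})\mathbf 1_Q\big).$$

Retain the cubes contained in $Q_0$ if $t=1$, and those meeting $Q_{t-1}$ if $t\ge2$. By a common deterministic rule, evaluate each retained $\tau(\hat V+\varphi,w)$ to within $N\zeta r_{t-1}$. Let $(\varphi_t,w_t,Q_t)$ be a candidate with the largest computed value.

*Output:* Let $\hat s$ be the center of $Q_T$, clipped to $[-1,1]^N$. Player $i$ runs $\lceil\varepsilon^{-2}\rceil$ stochastic gradient steps (4) at $v=\hat s_i$ and returns the last iterate $\hat x_i$.

---

### 3.3 Main Results

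**Theorem 1.** *Suppose Assumptions 1–4 hold and queries are free. Algorithm 1 returns $\hat x$ with $\mathbb E[G(\hat x)]\le C\varepsilon$. It uses at most*

$$C\varepsilon^{-2}\log^{12}(2/\varepsilon)$$

*oracle calls per player and at most $CB\varepsilon^{-1}\log^5(2/\varepsilon)$ communication rounds.*

The local computation takes $(2N/\varepsilon)^{O(N)}$ arithmetic operations, in addition to the work of sampling (Remark 3).

**Corollary 1.** *In the setting of Theorem 1, run Algorithm 1 successively with $\varepsilon=1,\frac12,\frac14,\dots$, always playing the latest output (any profile at first). Then for all $K\ge2$,*

$$\mathbb E[\mathrm{VR}_K]\le C(\sqrt K+B)\log^6K .$$

*Moreover, the distance from $x_k$ to the set of NE tends to zero almost surely.*

**Remark 2.** The order $\sqrt K$ is necessary even for one player. Take the cost $\frac12(x-\theta)^2$ on $[-1,2]$ with $\theta\in\{0,K^{-1/2}\}$, so that $G(x)\ge|x-\theta|$. Let the oracle return $x-K\theta\xi$ with $\xi\sim\mathrm{Bernoulli}(1/K)$. With probability at least $1/4$, all $K$ draws vanish and the two cases look identical. Hence one of them has $\mathbb E[\mathrm{VR}_K]\ge\sqrt K/8$.

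**Theorem 2.** *Suppose Assumptions 1–3 hold and the horizon $K$ is known. With played queries, there is a distributed algorithm with $\mathbb E[\mathrm{VR}_K]=\tilde O(K^{2/3})$. If Assumption 4 also holds, there is one with $\mathbb E[\mathrm{VR}_K]=\tilde O(K^{4/7})$.*

The last result shows that Assumption 4 cannot be dropped from either improvement.

**Theorem 3.** *For each integer $d\ge2$, there are a matrix $A$ and constants $L,\mu,D,\nu,c>0$ with the following property. For every large $K$ and every algorithm, even a centralized one making $N$ free queries per round, some game with these parameters satisfies Assumptions 2 and 3 and has*

$$\mathbb E[\mathrm{VR}_K]\ge c\,K^{(2d-1)/(3d-1)} .$$

This exponent tends to $2/3$ as $d\to\infty$, matching the first bound in Theorem 2.

## 4 Proof of Main Results

### 4.1 Preliminary Results

**Lemma 1.** *Under Assumptions 2 and 3, $G\le ND\nu$. For every profile $x$ and every $s\in[-1,1]^N$,*

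$$G(x)\le C\Big(R(s)+\sum_i\|x_i-b_i(s_i)\|\Big).$$

**Proof.** The first claim follows from $\|F_i\|\le\nu$. Let $e=\sum_i\|x_i-b_i(s_i)\|$. Then $|s_i(x)-s_i|\le R(s)+Le$. Optimality gives $\langle F_i(b_i(s_i),s_i),b_i(s_i)-y\rangle\le0$ for $y\in X_i$. Hence

$$\langle F_i(x_i,s_i(x)),x_i-y\rangle\le\nu e+DL\big(e+R(s)+Le\big).$$

Maximize over $y$ and sum over $i$. □

A *run at $v$* is the iteration

$$y_j=\Pi_{X_i}\Big(y_{j-1}-\frac{q_i(y_{j-1},v;\xi_j)}{\mu j}\Big),\qquad j\ge1,\tag{4}$$

from a starting point determined by $v$. Put $e_j=\mathbb E\|y_j-b_i(v)\|^2$. Since $\langle F_i(y,v),y-b_i(v)\rangle\ge\mu\|y-b_i(v)\|^2$, we have $e_j\le(1-2/j)e_{j-1}+\nu^2/(\mu j)^2$. By induction,

$$e_j\le\frac{\nu^2}{\mu^2j}.\tag{5}$$

The same proof applies if $X_i$ is replaced by a closed convex subset containing $b_i(v)$.

**Lemma 2.** *Let Assumptions 2 and 3 hold, let $\chi:\mathbb R\to[0,1]$ be known and continuous, and let $\zeta,p\in(0,1/2)$. On $[c,c+r]$, put $P(u)=\int_c^u\chi(v)\beta_i([v])\,dv$. With $C\zeta^{-2}\log^3(1/(\zeta p))$ calls, player $i$ can construct a piecewise linear $\hat P$ with $\lceil2/\zeta\rceil+1$ equally spaced nodes such that $\sup|\hat P-P|\le\zeta r$ with probability at least $1-p$.*

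**Proof.** Let $\Sigma=\max\{1,L\nu/\mu\}$. Draw $U$ uniformly from $[c,c+r]$, make a run at $[U]$, and set

$$Z_0=h_i(y_1),\qquad Z_l=h_i(y_{2^l})-h_i(y_{2^{l-1}})\quad(l\ge1).$$

By (5), $\mathbb EZ_l^2\le6\Sigma^22^{-l}$. For each $l=0,\dots,n$, average $2^{n-l}$ independent copies of the function

$$u\mapsto r\chi(U)Z_l\mathbf 1\{U\le u\},$$

and add these $n+1$ independent averages. This takes $(n+1)2^n$ calls.

The expectations telescope, so the bias at each $u$ is at most $r\Sigma2^{-n/2}$. The variance is at most $6(n+1)r^2\Sigma^22^{-n}$. Choose the least $n$ with $7(n+1)\Sigma^22^{-n}\le\zeta^2/16$. At each node, the error then exceeds $\zeta r/2$ with probability at most $1/4$.

Take nodewise medians of $O(\log(1/(\zeta p)))$ independent repetitions, clipped to $[-r,r]$. By Hoeffding's inequality and a union bound, all node errors are at most $\zeta r/2$ with probability at least $1-p$. Since $P$ is $1$-Lipschitz, linear interpolation adds at most $\zeta r/2$. □

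**Lemma 3.** *Lifetimes satisfy $\tau(f,w)\le\sup w$ and have the following properties.*

*(a) $\tau(f,w+w')\le\tau(f,w)+\tau(f+w,w')$.*

*(b) If disjoint open sets $O_\alpha$ cover $\{w>0\}$, then $\tau(f,w)=\sup_\alpha\tau(f,w\mathbf 1_{O_\alpha})$.*

*(c) If $f-\tilde f$ is within $\delta$ of a constant on $\{w>0\}$, then $|\tau(f,w)-\tau(\tilde f,w)|\le2\delta$.*

*(d) Suppose $\varphi$ and $\varphi+w$ are $\varepsilon$-Lipschitz, $w$ vanishes outside a compact set $Q$, and $\tau(V+\varphi,w)>0$. Then $\|\nabla V(s)\|\le\varepsilon$ for some $s\in Q$.*

*(e) $\tau(V,a)=a$ for every constant $a>0$.*

**Proof.** Write $Y_c=\{f<c\}$ and $Y_c'=\{f+w<c\}$. The inclusion $Y_c\subset Y'_{c+\sup w}$ gives the first bound.

(a) Put $Y_c''=\{f+w+w'<c\}$. The sequence

$$H_*(Y_c',Y_c'')\to H_*(Y_c,Y_c'')\to H_*(Y_c,Y_c')$$

is exact and commutes with increasing $c$. Take a class in the middle group. After an increase exceeding $\tau(f,w)$, its image on the right is zero, so it comes from the left. It vanishes after any further increase exceeding $\tau(f+w,w')$.

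(b) For any open $O\supset\{w>0\}$, the open sets $Y_c\cap O$ and $Y_c'$ cover $Y_c$. Excision gives

$$\mathsf H_c(f,w)\cong H_*(Y_c\cap O,\ Y_c'\cap O),\tag{6}$$

compatibly with increasing $c$. For $O=\bigcup_\alpha O_\alpha$, the right side is a direct sum over $\alpha$. Each $w\mathbf 1_{O_\alpha}$ is continuous because $w=0$ on $\partial O_\alpha$. Applying (6) again identifies the summands with $\mathsf H_c(f,w\mathbf 1_{O_\alpha})$.

(c) Adding a constant to $f$ does not change $\tau$, so assume $|f-\tilde f|\le\delta$ on $O=\{w>0\}$. By (6), the map $\mathsf H_c(f,w)\to\mathsf H_{c+a+2\delta}(f,w)$ factors through $\mathsf H_{c+\delta}(\tilde f,w)\to\mathsf H_{c+a+\delta}(\tilde f,w)$. This gives one inequality, and exchanging $f$ and $\tilde f$ gives the other.

(d) Suppose $\|\nabla V\|>\varepsilon$ on $Q$, and let $f=V+\varphi$. Choose a compactly supported Lipschitz function $\kappa\ge0$ equal to $1$ on $Q$. The Lipschitz vector field

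$$\dot s=-\kappa(s)\,(\|\nabla V(s)\|-\varepsilon)_+\,\nabla V(s)$$

has a global flow. Along it, both $f$ and $f+w$ have derivative at most $-\|\dot s\|(\|\nabla V\|-\varepsilon)\le0$ almost everywhere. Thus $Y_c$ and $Y_c'$ are forward invariant. On $Q$, the derivative of $f$ is at most $-\gamma$ for some $\gamma>0$.

Every trajectory starting in $Y_c$ lies in $Y_c'$ at time $\sup w/\gamma$. Indeed, either it visits a point outside $Q$, where $w=0$, or $f$ has decreased by at least $\sup w$. The identity of $(Y_c,Y_c')$ is therefore homotopic, as a map of pairs, to a map into $Y_c'$. Hence every $\mathsf H_c$ is zero and $\tau=0$, a contradiction.

(e) Let $V_0$ be the quadratic part of $V$. It is nondegenerate; let $p$ be its number of negative eigenvalues. For $0<c<a$, the set $\{V_0<c\}$ is star-shaped. The set $\{V_0<c-a\}$ is homotopy equivalent to $S^{p-1}$, and is empty if $p=0$. Increasing $c$ within $(0,a)$ gives homotopy equivalences. So the groups $\mathsf H_c(V_0,a)$ are nonzero and the maps between them are isomorphisms. Thus $\tau(V_0,a)=a$.

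By (1), $M=\sup|V-V_0|$ is finite. Parts (a) and (c) give

$$n\,\tau(V,a)\ge\tau(V,na)\ge na-2M.$$

Divide by $n$ and let $n\to\infty$. □

**Remark 3.** The lifetimes in Algorithm 1 can be evaluated by finite linear algebra. By excision, we may work in the closed candidate cube. Replace $f$ and $f+w$ by their linear interpolants on a fine triangulation. The argument for (c) shows that $\tau$ changes by at most twice the interpolation error. A strict sublevel set of an interpolant deformation retracts onto the subcomplex spanned by its vertices below that level. It therefore suffices to compute finitely many maps in simplicial homology. All Lipschitz constants and inverse tolerances are polynomial in $2N/\varepsilon$, which gives the operation count $(2N/\varepsilon)^{O(N)}$.

The next proposition is the central step. Splitting a certificate among the $J$ grids may divide its lifetime by $J$, but it also divides the bound on its height $w$ by $J-N$. The ratio of the two is almost preserved.

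**Proposition 1.** *Let $A$ be symmetric, and let $\beta_i:[-1,1]\to[-1,1]$ be any $\Lambda$-Lipschitz functions, $\Lambda\ge1$, extended by (1). If (3) holds for all players at all levels, then $R(\hat s)\le10\Lambda\varepsilon$.*

**Proof.** We prove by induction that:

- $0\le w_t\le\eta r_t$, and $w_t$ vanishes outside $Q_t$ if $t\ge1$;
- $\varphi_t$ and $\varphi_t+w_t$ are $(t\varepsilon/T)$-Lipschitz;
- $\tau_t:=\tau(V+\varphi_t,w_t)\ge\big(1-\frac t{2T}\big)\eta r_t$.

For $t=0$ these follow from Lemma 3(e). Assume that they hold at $t-1$.

*Heights.* For each coordinate $i$ and each $s$, the $i$th factor of $\omega_{t,j}(s)$ is below $1$ for at most one $j$. Hence $\sum_j\omega_{t,j}\ge J-N$. Since $(J-N)r_t=r_{t-1}$, we get

$$u_0=0,\qquad u_J=w_{t-1},\qquad 0\le u_j-u_{j-1}\le\eta r_t\,\omega_{t,j}.\tag{7}$$

Every candidate therefore has the first property.

*Slopes.* By the same observation, each partial derivative of $\sum_{l\le j}\omega_{t,l}$ has at most one nonzero term almost everywhere. That term is at most $2J/r_t$ in absolute value. Thus $\eta r_t\sum_{l\le j}\omega_{t,l}$ has Lipschitz constant at most $2J\sqrt N\eta=\varepsilon/T$. It follows that

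$$\varphi_{t-1}+u_j=\min\Big\{\varphi_{t-1}+w_{t-1},\ \varphi_{t-1}+\eta r_t\sum_{l\le j}\omega_{t,l}\Big\}$$

is $(t\varepsilon/T)$-Lipschitz. For a candidate, $\varphi+w$ equals $\varphi_{t-1}+u_j$ in $Q$ and $\varphi_{t-1}+u_{j-1}$ outside $Q$. These agree on $\partial Q$, so every candidate has the second property.

*Lifetimes.* By (7) and Lemma 3(a), some $j$ satisfies

$$\tau(V+\varphi_{t-1}+u_{j-1},\ u_j-u_{j-1})\ge\tau_{t-1}/J .$$

By Lemma 3(b), the left side is the supremum of the true lifetimes $\tau(V+\varphi,w)$ over the $(t,j)$-cubes.

Discarded cubes have true lifetime zero. For $t\ge2$, their $w$ is identically zero. For $t=1$, Lemma 3(d) and (2) show that a cube with positive lifetime touches $[-4,4]^N$, so it lies in $Q_0$ because $r_1<4$. Hence one of the finitely many retained candidates has true lifetime at least $\tau_{t-1}/J$.

Every retained candidate has $\{w>0\}\subset Q_{t-1}$. On that cube, $\hat V-V$ is within $\delta=N\zeta r_{t-1}$ of a constant. By Lemma 3(c), each computed lifetime is within $3\delta$ of the true one. Thus $\tau_t\ge\tau_{t-1}/J-6\delta$. Using $\tau_{t-1}\le\eta r_{t-1}$, we obtain

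$$\frac{\tau_t}{\eta r_t}\ge\Big(1-\frac NJ\Big)\frac{\tau_{t-1}}{\eta r_{t-1}}-\frac{6NJ\zeta}{\eta}\ge\frac{\tau_{t-1}}{\eta r_{t-1}}-\frac1{4T}-\frac1{4T}.$$

This completes the induction.

In particular $\tau_T>0$. By Lemma 3(d) and (2), some $s^\circ\in\overline Q_T$ has $R(s^\circ)\le3\varepsilon$. This point is within $3\varepsilon$ of $[-1,1]^N$ in the maximum norm. Since $r_T\le\varepsilon$, we have $\|\hat s-s^\circ\|_\infty\le7\varepsilon/2$. Finally, $R$ is $2\Lambda$-Lipschitz in that norm, so $R(\hat s)\le3\varepsilon+7\Lambda\varepsilon\le10\Lambda\varepsilon$. □

### 4.2 Proof of Theorem 1 and Corollary 1

All $NT$ tables satisfy (3) with probability at least $1-\varepsilon$. On this event, Proposition 1 gives $R(\hat s)\le10\Lambda\varepsilon$. The final runs use fresh samples, so (5) and Lemma 1 bound the conditional expected gap by $C\varepsilon$. The complementary event contributes at most $ND\nu\varepsilon$.

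We have $\zeta^{-1}=768N^{7/2}T^4/\varepsilon$. Applying Lemma 2 with $\chi=\chi_0$ at each of the $T$ levels gives the stated number of calls. There are $O(NT/\zeta)$ numbers to broadcast, each taking at most $NB$ rounds. This proves Theorem 1.

For the corollary, the execution with $\varepsilon=2^{-j}$ has a deterministic length of at least $4^j$. So only indices $j=O(\log K)$ occur by round $K$. The profile played during that execution has expected gap at most $C2^{-j}$. Therefore

$$\mathbb E[\mathrm{VR}_K]\le C\sum_{0\le j\le O(\log K)}\Big(\min\{2^{-j}K,\ 2^j\log^{12}K\}+B\log^5K\Big)\le C(\sqrt K+B)\log^6K.$$

The expected gaps of the successive outputs are summable, so $G(x_k)\to0$ almost surely. Since $G$ is continuous on a compact set and vanishes exactly at the NE, the last claim follows. □

### 4.3 Proof of Theorem 2

The algorithm first learns which profiles are cheap to play and then samples only near them. It uses polynomially many estimates in $K$. At a logarithmic cost, we make their total failure probability at most $1/K$, so failures contribute $O(1)$ to the expected regret. Each step is analyzed given that the earlier estimates succeeded.

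*Stage 1.* The players maintain common piecewise linear, $\Lambda$-Lipschitz bounds $\beta_i^-\le\beta_i\le\beta_i^+$ on $[-1,1]$, starting from $\beta_i^\pm=\pm1$. They tighten these in steps $\delta=1,\frac12,\dots,\Delta$. After step $\delta$, define

$$S_\delta=\big\{s\in[-1,1]^N:\ \|s-Az\|_\infty\le\delta\text{ for some }z\text{ with }\beta^-(s)\le z\le\beta^+(s)\big\},$$

with $S_2=[-1,1]^N$. These sets are nested. They contain every zero of $R$, so they are nonempty by Brouwer's theorem. They are finite unions of polytopes, and all choices from them are made by a common rule. Let $S_{\delta,i}$ be the $i$th coordinate projection.

We maintain the following property, which is trivial for $\delta=2$:

(∗) Within distance $\delta$ of $S_{\delta,i}$, we have $\beta_i^+-\beta_i^-=O(\delta)$, and player $i$ knows $b_i$ to within $O(\delta)$.

It implies $R=O(\delta)$ on $S_\delta$.

In step $\delta$, the players take turns. Player $i$ visits the $O(1/\delta)$ points of a $\delta$-net contained in $S_{2\delta,i}$. At a net point $v$, it makes $O(\log K)$ runs of length $O(\delta^{-2})$, playing the iterates. By (5), with high probability more than half of them end within $\delta/3$ of $b_i(v)$. The player selects an endpoint $y$ within $2\delta/3$ of more than half of the endpoints. Then $\|y-b_i(v)\|\le\delta$.

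The player broadcasts $h_i(y)$, and the bounds are tightened with the functions

$$h_i(y)\pm\big(L\delta+\Lambda|\cdot-v|\big).$$

This establishes (∗), with constants independent of the step.

During the runs at $v$, the others fix a common $s\in S_{2\delta}$ with $s_i=v$ and play their estimates of $b_l(s_l)$. By Lemma 1 and (5), round $j$ of a run has expected gap $O(\delta+j^{-1/2})$. A run thus costs $O(1/\delta)$. Including broadcasts, Stage 1 costs $\tilde O(\Delta^{-2})$.

For arbitrary $A$, take $\Delta\asymp K^{-1/3}$ and afterwards play the estimated replies to a common point of $S_\Delta$. The regret is $\tilde O(\Delta^{-2}+K\Delta)=\tilde O(K^{2/3})$.

*Stage 2.* For symmetric $A$, take instead $\Delta\asymp K^{-2/7}$ and $\varepsilon=K^{-3/7}$. On $[-1,1]$ define

$$\chi_i(v)=\big(1-\operatorname{dist}(v,S_{\Delta,i})/\Delta\big)_+,\qquad \tilde\beta_i=\beta_i^-+\chi_i(\beta_i-\beta_i^-).$$

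By (∗), $\tilde\beta_i$ is $O(1)$-Lipschitz. Apply Algorithm 1 to $\tilde\beta$. Proposition 1 gives $\|\hat s-A\tilde\beta(\hat s)\|_\infty=O(\varepsilon)$, which is at most $\Delta$ for large $K$. Since $\beta^-\le\tilde\beta\le\beta^+$, it follows that $\hat s\in S_\Delta$. On that set $\tilde\beta=\beta$, so $R(\hat s)=O(\varepsilon)$.

The only unknown part of $\tilde\beta_i$ is $\chi_i\beta_i$. Lemma 2, with weight $\chi_0(v)\chi_i([v])$, needs runs only at points within $\Delta$ of $S_{\Delta,i}$. By (∗), each run can be confined to the intersection of $X_i$ with a ball of radius $O(\Delta)$ containing its target. This preserves (5).

Again the players take turns. Player $i$ draws its sample points in advance and groups them by the nearest point of a common $\Delta$-net contained in $S_{\Delta,i}$. It broadcasts the number of rounds needed for each group. During the group of a net point $v$, the others play their estimated replies to a common $s\in S_\Delta$ with $s_i=v$. By Lemma 1, each sampling round has gap $O(\Delta)$. The same holds for the final runs at $\hat s$, confined in the same way.

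There are $\tilde O(\varepsilon^{-2})$ sampling rounds and $\tilde O(\varepsilon^{-1})$ communication rounds. Playing the output thereafter gives

$$\mathbb E[\mathrm{VR}_K]=\tilde O\big(\Delta^{-2}+\Delta\varepsilon^{-2}+\varepsilon^{-1}+K\varepsilon\big)=\tilde O(K^{4/7}).\qquad\square$$

### 4.4 Proof of Theorem 3

Let $\Gamma=\{0,\dots,n-1\}^d$. Call $g:\Gamma\to\{0,\pm e_1,\dots,\pm e_d\}$ *admissible* if $v+g(v)\in\Gamma$ for all $v$, and $\|g(v)-g(v')\|_\infty\le1$ whenever $\|v-v'\|_\infty\le1$. Every admissible map has a zero. Chen and Teng [21] proved that, for fixed $d\ge2$, every randomized algorithm that finds a zero needs $\Omega(n^{d-1})$ expected queries on some admissible map.

We store $g$ in scalar best replies. Put $\varepsilon=n^{-d}$. All constants below depend only on $d$.

*Interpolation.* For a parity $\pi\in\{0,1\}$, let $j$ range over the integers of that parity in $[0,n-1]$. Let $\rho_\pi$ equal $j$ on $[j-\frac34,j+\frac34]$, be affine between these intervals, and be constant beyond them. It is $4$-Lipschitz. Let $\lambda_\pi(u)=\max_j(\frac23-|u-j|)_+$.

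For $y\in[0,1]^d$, $u=(n-1)y$ and $\pi\in\{0,1\}^d$, put

$$v^\pi=(\rho_{\pi_l}(u_l))_l,\qquad\lambda^\pi=\min_l\lambda_{\pi_l}(u_l).$$

If $\lambda^\pi>0$, then $v^\pi\in\Gamma$ and $\|v^\pi-u\|_\infty<2/3$. With $\operatorname{cl}$ denoting coordinatewise clipping to $[0,1]$, define

$$\Phi(y)=\sum_{\pi:\lambda^\pi>0}\lambda^\pi g(v^\pi),\qquad\Psi(y)=\operatorname{cl}(y+\varepsilon\Phi(y)).$$

The grid points in this sum are pairwise at distance at most $1$, so no terms cancel. A grid point $v$ nearest to $u$ has weight at least $1/6$. If $g(v)=\pm e_l$, then $\pm\Phi_l(y)\ge1/6$, and admissibility leaves room at least $1/(2(n-1))$ for $y_l$ to move in that direction. Hence

$$\|\Psi(y)-y\|_\infty<\varepsilon/6\quad\Longrightarrow\quad g(v)=0.\tag{8}$$

*A circuit of fixed size.* Let $\operatorname{ad}(v)=\sum_ln^{l-1}v_l$. Let $T_l^\pm:\mathbb R\to[0,1]$ linearly interpolate the values $T_l^\pm(\operatorname{ad}(v))=\mathbf 1\{g(v)=\pm e_l\}$, with constant extension. Then

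$$\Phi_l(y)=\sum_\pi\Big(\min\{\lambda^\pi,T_l^+(\operatorname{ad}(v^\pi))\}-\min\{\lambda^\pi,T_l^-(\operatorname{ad}(v^\pi))\}\Big).$$

Thus $\Psi$ is computed by a circuit whose gates each apply a $4$-Lipschitz function $\mathbb R\to[0,1]$ to a signed sum of earlier values:

- The first layer computes $\operatorname{cl}(y_l)$, $\varepsilon n^{l-1}\rho_\pi((n-1)y_l)$ and $\varepsilon\lambda_\pi((n-1)y_l)$.
- The *table gates* apply $s\mapsto\varepsilon T_l^\pm(s/\varepsilon)$ to $\varepsilon\operatorname{ad}(v^\pi)$, which is a sum of first-layer values.
- The remaining gates apply $\operatorname{cl}$. They compute the outputs and the minima, using $\min\{a,b\}=\operatorname{cl}(a-\operatorname{cl}(a-b))$ for $a,b\in[0,1]$.

The size, wiring and weights depend only on $d$. Only the table gates depend on $g$.

*The game.* Identify the output gates with the inputs $y_l$, and make each gate a player. A gate with function $\beta_i$ has $X_i=[-1,2]$, $h_i(x_i)=x_i$ and cost $\frac12(x_i-\beta_i(s_i))^2$. The wiring defines $A$, which has zero diagonal. The normalization of Section 2.1 changes only the constants.

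Since $\beta_i$ takes values in $[0,1]$, we have $|x_i-\beta_i(s_i(x))|\le G(x)$ for every $i$. Let $y$ consist of the clipped strategies of the output players. Propagating these errors through the circuit gives

$$\|\Psi(y)-y\|_\infty\le C_dG(x).\tag{9}$$

A table player's oracle returns $x_i-\xi\beta_i(s)/\varepsilon^2$, where $\xi\sim\mathrm{Bernoulli}(\varepsilon^2)$. It is unbiased, and its second moment is at most $10$ because $|\beta_i|\le\varepsilon$. All other oracles are exact. So Assumptions 2 and 3 hold uniformly in $n$ and $g$. A call needs at most two values of $g$, and none when $\xi=0$. Thus $K$ rounds can be simulated with at most $2NK\varepsilon^2$ expected queries to $g$.

*The reduction.* Suppose a learner has $\mathbb E[\mathrm{VR}_K]\le K\varepsilon/(24C_d)$ on all these games. By Markov's inequality, (8) and (9), the profile of a uniformly random round yields a zero of $g$ with probability at least $3/4$. Verify it with one query, and repeat on failure. This finds a zero with $O(Kn^{-2d}+1)$ expected queries.

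For $n=\lceil C_d'K^{1/(3d-1)}\rceil$ with $C_d'$ large, this contradicts the $\Omega(n^{d-1})$ bound. Therefore some game has

$$\mathbb E[\mathrm{VR}_K]>\frac{Kn^{-d}}{24C_d}\ge cK^{(2d-1)/(3d-1)}.\qquad\square$$

## 5 Conclusions

For scalar aggregates, symmetric weights and smooth, strongly convex individual problems, free gradient queries give the $\sqrt K$ variational regret sought in [1], up to logarithms and without monotonicity. For unrestricted weights, the worst-case exponent is $2/3$.

Three questions are not settled here. The first is whether the exponent $4/7$ for played queries can be lowered. The second is whether strong convexity can be weakened to convexity. The third is whether the same sample bound can be reached with computation polynomial in $N$.
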